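# Sparsity Invariance One Entry at a Time: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary patterns $S,T\in\{0,1\}^{m\times p}$ and $R\in\{0,1\}^{p\times p}$ with $R\ge I_p$. Furieri, Zheng, Papachristodoulou and Kamgarpour proved that $\mathbf Y\mathbf X^{-1}$ has the zeros prescribed by $S$, for every transfer matrix $\mathbf Y$ with pattern $T$ and every invertible $\mathbf X$ with pattern $R$, exactly when $T\le S$ and $TR^{p-1}\le S$. We give a short, self-contained proof of this characterization of Sparsity Invariance (SI). Sufficiency is a dimension count, and necessity is a telescoping sum along one path. The proof uses no determinants, no Cayley–Hamilton theorem, no infinite series and no generic choice of parameters. It also applies to constant matrices over any field.

## 1 Introduction

In a networked control system, each actuator typically has access to only some of the sensors. The controller $\mathbf K$ must then have zeros in prescribed positions. Standard convex parametrizations express it as a quotient $\mathbf K=\mathbf Y\mathbf X^{-1}$, and the prescribed zeros become a non-convex constraint on the two factors.

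The work [1] restores convexity by giving each factor its own sparsity pattern. A pair of patterns is called sparsity invariant if it forces the required zeros in the quotient. The main theorem of [1] identifies all such pairs in which the pattern of $\mathbf X$ contains the diagonal. The convex restrictions developed in [1] rest on this theorem.

### 1.1 Previous work on the sparsity of inverses

The proof in [1], which follows the static case in [2], obtains sufficiency from the Cayley–Hamilton theorem. For necessity, it builds one pair $(\mathbf Y,\mathbf X)$ whose quotient has every possible nonzero entry at once. This takes two iterative constructions. The first fills in $\mathbf X^{-1}$ by Sherman–Morrison updates, and the second perturbs $\mathbf Y$ to remove cancellations. Both must avoid exceptional parameter values at each step.

Shorter proofs can be assembled from classical results that relate inverses to reachability in a graph. Gilbert [3] bounds the support of the solution of a sparse linear system by a block-triangular argument, and attains the bound with algebraically independent entries. Alternatively, the bound is attained by an M-matrix, whose inverse is a convergent series of nonnegative matrices [4]; see [5] for a version based on spanning forests. These routes also produce all the nonzero entries simultaneously.

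More recently, Lee [6] characterized when the substitution $Y=KX$ yields a convex set for gains $K$ in a subspace. The proof of [6, Proposition 4.1(a)] compares dimensions to show that a subspace preserved by an invertible matrix is preserved by its inverse.

### 1.2 Contributions

This paper proves the full theorem of [1] without building a densest quotient. SI is a statement about all pairs $(\mathbf Y,\mathbf X)$, so each entry of $S$ may be tested with a different pair. For a single entry, it is enough to let $\mathbf Y$ have one nonzero element and to let $\mathbf X$ take successive differences along one path. No cancellation can occur, and the steps devoted to preventing it disappear.

The ingredients are not new. The dimension count in the sufficiency part is the standard one used in [6], and is a coordinate-free form of the argument in [3]. Keeping the edges of chosen paths and discarding the others is a familiar device for bounding the generic rank of structured systems [7], [8]. Our contribution is to observe that these two steps already give the whole theorem, with no appeal to genericity. The proof uses none of the cited results.

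Section 2 fixes the notation and defines SI. Section 3 contains the proof. Section 4 treats static gains and compares the proof with the earlier routes, and Section 5 concludes.

## 2 Background and Problem Statement

### 2.1 Notation and sparsity structures

We follow the notation of [1]. The identity matrix of size $p$ is $I_p$, and $e_k$ is the $k$-th standard basis column of the size required by the context. Binary matrices are compared entrywise, and their products are Boolean: $(AB)_{ij}=1$ exactly when $A_{ik}=B_{kj}=1$ for some $k$.

A transfer matrix is a complex matrix-valued function of a frequency $s$ on the imaginary axis, or on the unit circle in discrete time. A square transfer matrix is *invertible* if its value is invertible for almost all $s$. The binary matrix $\mathrm{Struct}(\mathbf M)$ has a zero exactly where the entry of $\mathbf M$ vanishes for almost all $s$. For a binary matrix $B$, the set $\mathrm{Sparse}(B)$ consists of the causal transfer matrices $\mathbf M$ with $\mathrm{Struct}(\mathbf M)\le B$. The only property of causality we use is that constant real matrices are causal.

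### 2.2 Problem statement

Throughout, $S,T\in\{0,1\}^{m\times p}$ and $R\in\{0,1\}^{p\times p}$. The problem is to decide when the following property holds.

**Definition 1 (Sparsity Invariance [1]).** The pair $(T,R)$ is *SI with respect to $S$* if

$$
\mathrm{Struct}(\mathbf Y\mathbf X^{-1})\le S\quad\text{for all }\mathbf Y\in\mathrm{Sparse}(T)\text{ and all invertible }\mathbf X\in\mathrm{Sparse}(R). \tag{1}
$$

**Remark 1.** In [1], the conclusion of (1) is written $\mathbf Y\mathbf X^{-1}\in\mathrm{Sparse}(S)$, and what is proved there is the statement about zeros. Causality of the quotient comes from the controller parametrization and not from the patterns: the scalar $1$ divided by a pure delay is not causal. One may instead restrict (1) to pairs with a causal quotient, or require $\mathbf X^{-1}$ to be causal. The proof below covers these readings unchanged, because its test pairs are real and constant.

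## 3 Characterization of Sparsity Invariance

**Theorem 1 (Theorem 1 of [1]).** *If $R\ge I_p$, the following are equivalent.*

1. *$T\le S$ and $TR^{p-1}\le S$.*
2. *The pair $(T,R)$ is SI with respect to $S$.*

**Proof.** Consider the directed graph on $\{1,\dots,p\}$ with an edge $k\to l$ whenever $R_{kl}=1$. For a row index $i$, call $k$ a *source* if $T_{ik}=1$. Let $J_i$ be the set of nodes reachable from a source, the sources included.

By definition, $(TR^{p-1})_{ij}=1$ means that a walk of exactly $p-1$ edges leads from a source to $j$. This holds if and only if $j\in J_i$. Indeed, a shortest walk has distinct nodes, hence at most $p-1$ edges, and it can be padded with loops because $R\ge I_p$. In particular $T\le TR^{p-1}$, and statement 1) says precisely that

$$
S_{ij}=1\quad\text{for all } i \text{ and all } j\in J_i. \tag{2}
$$

**1) ⇒ 2).** Let $\mathbf Y,\mathbf X$ be as in (1). At almost every frequency, their values $Y,X$ have the zeros prescribed by $T,R$, and $X$ is invertible. Fix such a frequency and a row $i$. Let $V\subseteq\mathbb C^{1\times p}$ be the space of row vectors that vanish outside $J_i$.

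No edge leaves $J_i$, so $X_{kl}=0$ for $k\in J_i$ and $l\notin J_i$. Hence $VX\subseteq V$. Since $X$ is invertible, both sides have the same dimension, so $VX=V$ and $VX^{-1}=V$. Row $i$ of $Y$ lies in $V$, and therefore so does row $i$ of $YX^{-1}$. By (2), this row vanishes wherever $S_{ij}=0$.

**2) ⇒ 1).** Let $j\in J_i$, and take a path $k_0\to k_1\to\dots\to k_\ell=j$ of distinct nodes that starts at a source, with $\ell=0$ allowed. Define the constant matrices

$$
Y=e_ie_{k_0}^{\mathsf T}\in\mathrm{Sparse}(T),\qquad
X=I_p-\sum_{r=1}^{\ell}e_{k_{r-1}}e_{k_r}^{\mathsf T}\in\mathrm{Sparse}(R). \tag{3}
$$

The map $v\mapsto vX$ replaces $v_{k_r}$ by the difference $v_{k_r}-v_{k_{r-1}}$ for $r=1,\dots,\ell$, and leaves the other coordinates unchanged. Partial sums undo differences, so $X$ is invertible and

$$
(wX^{-1})_{k_r}=w_{k_0}+\dots+w_{k_r}
$$

for every row vector $w$. Taking $w=e_{k_0}^{\mathsf T}$ and $r=\ell$ gives $(YX^{-1})_{ij}=1$. SI then forces $S_{ij}=1$, which is (2). ∎

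**Example 1.** Let

$$
T=\begin{bmatrix}1&0&0\end{bmatrix},\qquad
S=\begin{bmatrix}1&1&0\end{bmatrix},\qquad
R=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}.
$$

Here $TR\le S$, but the path $1\to2\to3$ leads from the source to an entry that $S$ forbids. The pair (3) exhibits the failure of SI:

$$
YX^{-1}=\begin{bmatrix}1&0&0\end{bmatrix}
\begin{bmatrix}1&-1&0\\0&1&-1\\0&0&1\end{bmatrix}^{-1}
=\begin{bmatrix}1&1&1\end{bmatrix}.
$$

## 4 Beyond Transfer Matrices

The proof of Theorem 1 is complete. Here we record two other settings that it covers, and use the first to compare it with the earlier routes.

### 4.1 SI for static gains

In static design the factors are constant. When $X$ is a Lyapunov matrix, as in [2], it is also symmetric positive definite. Neither restriction changes the characterization.

**Corollary 1.** *Let $R\ge I_p$. Theorem 1 remains true in each of the following cases.*

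1. *The factors in (1) range over constant matrices with entries in an arbitrary fixed field.*
2. *$R$ is symmetric, the factors in (1) range over constant real matrices, and $X$ is required to be symmetric positive definite.*

**Proof.** The dimension count is valid over any field, and the matrices (3) and $X^{-1}$ have entries in $\{0,1,-1\}$. This gives the first case.

In the second case only necessity needs an argument. Write the matrix in (3) as $X=I_p-N$, and consider the positive definite matrix

$$
P=XX^{\mathsf T}=I_p-N-N^{\mathsf T}+NN^{\mathsf T}.
$$

The nodes of the path are distinct, so $NN^{\mathsf T}$ is diagonal and $Ne_{k_0}=0$. The first fact and $R=R^{\mathsf T}\ge I_p$ give $P\in\mathrm{Sparse}(R)$. The second gives $YX^{\mathsf T}=Y$. Thus $YP^{-1}=YX^{-1}$, whose $(i,j)$ entry is $1$. ∎

### 4.2 Connections with earlier proofs

The table lists the tools that each route needs, apart from elementary facts about Boolean powers. The M-matrix route takes $Y=T$ and $X=I_p-\varepsilon R$ with $0<\varepsilon<1/p$. It is the shortest alternative that we know.

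| Route | Sufficiency | Necessity |
|---|---|---|
| Original proof [1], [2] | Cayley–Hamilton theorem | Sherman–Morrison formula and two iterative constructions |
| Structure prediction [3] | Block-triangular form | Algebraically independent entries and determinants |
| M-matrices [4] | Any argument in this column | Convergence of a matrix series, and positivity to exclude cancellation |
| Section 3 | Equality of two dimensions | One finite telescoping sum |

The first three routes reach necessity through a stronger statement, namely that a single pair satisfies

$$
\mathrm{Struct}(YX^{-1})=TR^{p-1}. \tag{4}
$$

Statement (4) depends on the scalars in a way that the theorem does not. Over the field with two elements, take $T=I_2$ and let $R$ be the $2\times2$ matrix of ones. Then (4) would force $Y=I_2$ and make $X^{-1}$ the matrix of ones, which is singular. So no pair satisfies (4), although the characterization of SI holds by Corollary 1. Any proof through (4) must therefore use an additional property of the scalars, such as an order or a supply of generic values. Testing one entry at a time removes this need.

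**Remark 2.** Some finiteness argument is unavoidable in the sufficiency part. Let $a,b$ be operators with $ab=1\ne ba$, such as the two shifts on one-sided sequences. Then

$$
\begin{bmatrix}b&1-ba\\0&a\end{bmatrix}^{-1}=\begin{bmatrix}a&0\\1-ba&b\end{bmatrix},
$$

as noted in [9, Example 4.1]. With such entries, even a triangular pattern is lost under inversion. Our proof uses finite dimensionality only in passing from $VX\subseteq V$ to $VX=V$.

## 5 Conclusions

We have given an elementary proof of the characterization of SI in [1], under its original hypothesis $R\ge I_p$. Entries that are unreachable from a source vanish because $X^{-1}$ preserves every subspace that $X$ preserves. Each reachable entry is made equal to one by a difference matrix along a single path. The same argument applies to constant matrices over any field and, for symmetric $R$, to positive definite Lyapunov matrices.
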